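# When Generic Tokens Can Be Answers: Sharp Limits on Separating Feed-forward and Attention Layers in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Bruna and Bietti studied a recall task in which a feed-forward layer stores a generic next token, attention retrieves the in-context answer, and deleting the feed-forward layer removes the noise. Their generic token is never an answer. We ask how much of this picture survives without that restriction, in models that add the logits of the two blocks, as their one-layer model does.

For a near-optimal model and diffuse answers, every feed-forward edit leaves noise at least $\alpha b^2-o(1)$. Here $\alpha$ is the noise level and $b$ is the Bhattacharyya overlap of the answer and generic distributions. The constant is tight.

Attention must also store the bigram table itself. Suppose answers and generic tokens both follow a randomly permuted Zipf law on $N$ tokens, and the trigger occurs a suitable polylogarithmic number of times in the context. If attention holds $P$ nats per trigger, $1\le P\le N$, the optimal excess loss is

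$$\frac{\alpha(1-\alpha)}{2}\cdot\frac{\log^2(N/P)}{\log N}\pm O(\log\log N),$$

however large the feed-forward block is. One softmax head attains this value. On the same task, if attention can read the feed-forward output, an induction head and a copy-suppression head reach vanishing excess loss with attention weights that do not depend on the table.

## 1 Introduction

A common account of Transformer language models places corpus statistics in the feed-forward layers (FF) and the use of context in attention. Chen et al. (2025) gave this account a precise form. In their task, a trigger is followed either by an answer that must be recalled from the context or by a fixed generic token, such as "the" after "to". They showed that early gradients put the generic token in FF and steer attention away from it. In their experiments, dropping the last FF raises the probability of the answer from about $0.5$ to about $0.98$. They left open what happens when the two kinds of information interact more closely.

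In text, a word can follow "to" because it often does, or because this document calls for it. Suppose the next token is the answer $\bar y$ with probability $1-\alpha$, and is otherwise drawn from a bigram law $\pi_q$ attached to the trigger $q$. Up to a constant, the optimal logit of token $j$ is

$$\log\pi_q(j)+\mathbb 1\{j=\bar y\}\,\log\Big(1+\frac{\kappa}{\pi_q(j)}\Big),\qquad \kappa=\frac{1-\alpha}{\alpha}.\tag{1}$$

The first term suits FF and the second suits attention. But the second term contains the bigram table: a rare answer needs a larger boost than a common one. A model could try to avoid this, for instance by flattening its FF logits or by spreading the correction over other tokens. We determine how much such strategies can achieve.

- **Editing FF.** For a near-optimal model with diffuse answers, the noise that survives any FF edit is bounded below by $\alpha$ times the squared overlap of answers and generic tokens, up to a vanishing error (Theorem 1). At full overlap, no truncation, deletion or retraining of FF helps.
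- **Storage in attention.** For randomly permuted bigram laws that also generate the answers, we bound the excess loss of every additive model in terms of the memory of its attention block (Theorem 2). The one-layer model of Chen et al. gives a corresponding upper bound (Theorem 3). For Zipf laws the two match, in terms of either memory or query-key rank (Theorem 4).
- **The order of the layers.** On that Zipfian task, placing FF before attention removes the cost, through a copy-suppression head (Theorem 5).

The lower bounds hold for every training algorithm and sample size.

**Related work.** The task descends from Bietti et al. (2023), and the truncation method from Sharma et al. (2023). The closest theory after Chen et al. is that of Nguyen and Nguyen-Tang (2025). They allow many triggers and prove Bayes optimality and convergence for reparameterized one-layer models, whose linear FF also reads the attention output. They keep a single generic token outside the set of answers. Nichani et al. (2024) show that facts can be stored in either value matrices or MLPs, and Zucchet et al. (2026) bound the capacity needed to store ambiguous next-token distributions. In our task, no amount of FF capacity substitutes for attention capacity.

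It is classical that adding logits gives a product of distributions rather than a mixture (Hinton, 2002). Cache and pointer models mix probabilities explicitly (Kuhn and De Mori, 1990; Grave et al., 2017; Merity et al., 2017). The softmax bottleneck (Yang et al., 2018) is a different obstruction, and we impose no rank constraint on the logits.

McDougall et al. (2023) identified copy suppression in GPT-2 and linked it to calibration. Rohweder et al. (2026) explain it as a correction for a prior that is counted repeatedly when redundant evidence is pooled. Theorem 5 uses the known mechanism. What we add is the exact leading cost, in an additive model, of doing without it.

## 2 Preliminaries

Logarithms are natural, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

### 2.1 Recall with Many Generic Tokens

**Data and task.** There are $N\ge2$ ordinary tokens, denoted $[N]$, and $Q\ge 1$ further tokens called triggers. Each trigger $q$ has an answer law $\nu_q$ and a generic law $\pi_q$ on $[N]$. Fix a label noise $\alpha\in(0,1)$ and a context noise $\gamma\in[0,1)$. A sequence $z_{1:T}$ and its label $y$ are drawn as follows.

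i. Draw $q$ uniformly and $\bar y\sim\nu_q$.

ii. Independently draw a template of length $T$. It ends with an ordinary token followed by $q$. Each of its $m$ earlier occurrences of $q$ is followed by a blank, and all other positions hold ordinary tokens. The template law is otherwise arbitrary, and is the same for all triggers.

iii. Fill each blank independently, with $\bar y$ with probability $1-\gamma$ and with a fresh draw from $\pi_q$ otherwise.

iv. Draw $y\sim p_{q,\bar y}=(1-\alpha)\delta_{\bar y}+\alpha\pi_q$.

Apart from conventions at the end of the sequence and our exclusion of triggers from the answers, the task analyzed by Chen et al. is the case $Q=1$, $\gamma=\alpha$, with $\pi_q$ a point mass outside the support of $\nu_q$. Taking $\gamma=0$ gives clean contexts. We write

$$M=\mathbb E\,m,\qquad \eta=\mathbb E\,(m+1)^{-1/2}.$$

Let $\omega$ consist of the template, the set of blanks that receive generic draws, and those draws. The sequence is a function $z(\omega,\bar y)$. Given $q$ and the laws, $\omega$ is independent of $\bar y$.

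**Excess loss.** For logits $\xi(z_{1:T})\in\mathbb R^N$, let

$$\mathcal E(\xi)=\mathbb E\,\mathrm{KL}\big(p_{q,\bar y}\,\|\,\mathrm{softmax}\,\xi(z_{1:T})\big).$$

This is the cross-entropy of the model minus that of an oracle that knows $\bar y$ and the laws. When the laws are random, expectations include them. We often use that cross-entropy is $2$-Lipschitz in the sup norm of the logits.

### 2.2 Additive Models

The one-layer model of Chen et al. is

$$x_t=W_E(z_t)+\widetilde W_E(z_{t-1}),\qquad 
\xi=W_U\sum_{t\le T}\big[\mathrm{softmax}(x_T^\top W_{QK}x_{1:T})\big]_t\,W_Vx_t+W_UW_Fx_T.\tag{2}$$

We take all embedding and unembedding vectors to be orthonormal, and omit $\widetilde W_E(z_0)$. More generally, call a model **additive** if

$$\xi(z_{1:T})=a_\theta(z_{1:T})+f(z_{T-1},z_T).$$

Here $f$ is any function and represents FF. The attention block $a_\theta$ is any function of the whole sequence, with any depth, number of heads or logit size.

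An **edit** adds to the logits an arbitrary function $\Delta(z_{T-1},z_T)$. Every change to FF in an additive model is an edit.

The attention block has **budget** $B$ if $\theta$ ranges over at most $e^B$ values, fixed before the laws are drawn. Both $\theta$ and $f$ may depend on the laws arbitrarily. Thus $B$ counts only the nats of attention weights that can adapt to the data. Randomized training is covered by conditioning on its seed.

## 3 Limits of the Separation

### 3.1 Overlap decides whether editing FF removes the noise

Like Chen et al., we measure denoising by the probability given to the answer. Define

$$\mathrm{miss}(\xi)=1-\mathbb E\,[\mathrm{softmax}\,\xi(z_{1:T})]_{\bar y},\qquad b_q=\sum_j\sqrt{\nu_q(j)\pi_q(j)}\in[0,1].$$

**Theorem 1 (Noise that no edit removes).** *Let $\xi$ be any model, and put $\delta=\sqrt{\mathcal E(\xi)/2}+\alpha\,\mathbb E\langle\nu_q,\pi_q\rangle$. Every edit $\Delta$ satisfies*

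$$\mathrm{miss}(\xi+\Delta)\ \ge\ \alpha\,\mathbb E\,b_q^2-3(\alpha\delta)^{1/3}.$$

*Conversely, for the oracle predictor, the infimum of the miss probability over edits is at most $\frac12\sqrt{\alpha/(1-\alpha)}\;\mathbb E\,b_q$. It is at most $\alpha\,\mathbb E\,b_q^2$ if each $\nu_q$ has the form $b_q^2\pi_q+(1-b_q^2)\nu_q'$, with $\nu'_q$ supported outside the support of $\pi_q$.*

The error $\delta$ is small when the model is near-optimal and an answer rarely coincides with an independent generic draw. The unedited model has miss probability within $\delta$ of $\alpha$. This gives three consequences.

i. The term $\alpha\,\mathbb E\,b_q^2$ cannot be improved at any value of the overlap.

ii. The complete denoising observed by Chen et al. occurs at $b_q=0$. For the oracle with diffuse answers, it is achievable exactly when the overlap vanishes.

iii. If $\nu_q=\pi_q$ and $\delta\to0$, the best edit is asymptotically no better than leaving the model alone.

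### 3.2 Attention must store the bigram table

**Random tables.** From now on $\nu_q=\pi_q$. This is the choice under which $\pi_q$ is the actual law of the token following $q$. Fix a profile $\mu_1\ge\dots\ge\mu_N>0$ that sums to one. Draw independent uniform permutations $\sigma_q$ of $[N]$, and set $\pi_q(\sigma_q(r))=\mu_r$. We call $(\pi_q)_q$ the table.

Let $s_r=\log(1/\mu_r)$ be the surprisal of rank $r$, and let $R=s_N-s_1$. With the quantile loss $\rho(x)=(1-\alpha)x_++\alpha x_-$ of Koenker and Bassett (1978), define

$$D(K)=\min_{L\in\mathbb R}\ \sum_{r>K}\mu_r\,\rho(s_r-L).$$

This measures how much the surprisal varies beyond the $K$ most frequent successors.

**Theorem 2 (Lower bound).** *For every profile and every $0\le K<N$, each additive model with budget $B$ satisfies*

$$\mathcal E\ \ge\ D(K)-3-\frac1\alpha-R\sqrt{\mu_{K+1}\Big(\frac BQ+(M+R^2+3)\log N\Big)}.$$

The proof compares the task with a decoy. Among tokens beyond rank $K$, the decoy produces the more frequent ones only by copying and the rarer ones only as generic draws. Its marginals are unchanged, so FF scores both tasks equally. An attention block with a small budget cannot tell which tokens are which, so it also scores them nearly equally. The decoy is harder to predict by about $D(K)$, and the model pays that difference.

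i. The theorem can force attention to hold a constant fraction of the table's entropy. Put mass $1/2$ uniformly on $\lfloor N/A\rfloor$ tokens and mass $1/2$ uniformly on the rest. Then $D(0)=\min(\alpha,1-\alpha)R/2$. For a large constant $A$ and $M=o(N/\log N)$, reaching $\mathcal E\le1$ requires $B=\Omega(QN)$. The table has entropy $\Theta(QN)$.

ii. The theorem also constrains models that are not additive. For any $\xi$, any $a_\theta$ with budget $B$ and any $f$, the same lower bound holds for $\mathcal E(\xi)+2\,\mathbb E\|\xi-a_\theta-f\|_\infty$, by the Lipschitz property. Take $a_\theta$ to be a Transformer with its FF layers deleted. When the bound is large, either the loss is large or the total effect of those layers is far from every function of the last two tokens.

### 3.3 One head attains the bound

**Theorem 3 (Upper bound).** *For every profile and every $0\le K\le N$, model (2) has weights with*

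$$\mathcal E\le D(K)+1+\frac{2s_N\eta}{1-\gamma}.$$

*Here $W_V$ does not depend on the table, and $W_{QK}$ depends only on the lists $\sigma_q(1),\dots,\sigma_q(K)$. The budget is therefore $QK\log N$. With budget $QN\log N$, one can instead obtain $\mathcal E\le3(s_N+\log\frac1\alpha)\eta/(1-\gamma)$.*

The head attends to each of the $K$ most frequent successors in proportion to its surprisal, and treats all other successors alike. Chen et al. showed that attention learns to avoid the generic token. Our head applies a graded form of the same rule, and the grades are entries of the bigram table.

## 4 Zipfian Bigrams

**Assumption Z.** The profile is $\mu_r=1/(rH_N)$, where $H_N=\sum_{r\le N}1/r$. As $N\to\infty$, the noise levels $\alpha,\gamma$ are fixed, $M\le\log^cN$ for a constant $c$, and $\eta=o(1/\log N)$.

For example, $m=\lceil\log^3N\rceil$ qualifies. Constants in $O(\cdot)$ may depend on $\alpha,\gamma,c$.

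### 4.1 A scaling law for the attention block

For $P\ge1$, define

$$F(P)=\frac{\alpha(1-\alpha)}2\cdot\frac{\big(\log (N/P)\big)_+^2}{\log N}.$$

**Theorem 4 (Optimal excess loss).** *Under Assumption Z, uniformly in $1\le P\le N$, the infimum of $\mathcal E$ is $F(P)\pm O(\log\log N)$ over each of the following classes.*

*(a) All additive models with budget $QP$, for any $Q$.*

*(b) All models (2) in which $W_{QK}$ has rank at most $P$ and $W_V$ does not depend on the table. Here we assume $Q=N$ and $T\le N^c$, and that the entries of these two matrices in the embedding basis are at most $N^2$ in absolute value.*

The oracle loss is $(\alpha/2+o(1))\log N$. With $P=N^\beta$, the best model therefore multiplies it by

$$1+(1-\alpha)(1-\beta)^2+o(1).$$

An attention block that holds no information about the table loses a factor of $2-\alpha$, even beside an unlimited FF. Excess loss $o(\log N)$ requires $P=N^{1-o(1)}$, which is nearly the size of a whole row of the table.

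### 4.2 Copy suppression removes the cost

Now apply FF first, so that $x_t'=x_t+W_Fx_t$. Let $\phi_1,\phi_2$ be the outputs at position $T$ of two softmax heads acting on $x'_{1:T}$, and set

$$\xi=W_U(x'_T+\phi_1+\phi_2).\tag{3}$$

**Theorem 5 (Attention that reads FF).** *Under Assumption Z, model (3) has weights with $\mathcal E=o(1)$ in which neither head depends on the table.*

The first head is a plain induction head. The second attends more to tokens that FF already predicts and lowers their logits, which is the behavior described by McDougall et al. (2023). The table is stored once, in $W_F$. Passing from (2) to (3) thus lowers the optimal excess loss of table-independent attention from $\Theta(\log N)$ to $o(1)$.

## 5 Discussion and Limitations

The separation found by Chen et al. extends less far than its simplest form suggests. In additive models, feed-forward edits cannot remove the noise caused by overlap between answers and generic tokens. When both follow a Zipfian bigram law, good prediction requires attention to hold nearly all of that law as well.

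Additivity is essential, as Theorem 5 shows. For an MLP that reads the attention output, as in the two-layer experiments of Chen et al., our storage bound applies only through observation (ii) of Section 3.2. Theorem 1 concerns probabilities on the training distribution and makes no claim about top-1 accuracy. Theorems 2–5 assume that answers follow the bigram law. Theorems 3 and 5 are constructions, and we do not prove that gradient descent finds them. Finally, our error terms make the results asymptotic in $N$, and we report no experiments.

## A Proof of Theorem 1

**Lower bound.** Condition on the laws, $q$ and $\omega$, and drop the index $q$. Let $\hat p_i=\mathrm{softmax}\,\xi(z(\omega,i))$ and $w_j=e^{\Delta_j}$. The vector $w$ does not depend on the answer $i$. Put

$$\delta_i=\mathrm{TV}(\hat p_i,p_{q,i})+\alpha\pi(i).$$

By the inequalities of Pinsker and Jensen, the overall expectation of $\delta_{\bar y}$ is at most $\delta$.

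Fix $u\in(0,1]$, and choose $t>0$ with $\pi(w>t)\le u\le\pi(w\ge t)$. Rescaling $w$ does not change the predictions, so rescale $w$ and $t$ together until $\mathbb E_\pi\min(w,t)=1$. Then $t\le1/u$.

Let $I=\{i:w_i\le t\}$. For $i\in I$, we have

$$\hat p_i(i)w_i\le(1-\alpha)w_i+\frac{\delta_i}u,\qquad
\sum_{j\ne i}\hat p_i(j)w_j\ge\sum_{j\neq i}\hat p_i(j)\min(w_j,t)\ge\alpha-\frac{\delta_i}u.$$

Write $h_i=(1-\alpha)w_i+\alpha\ge\alpha$. The edited model then misses answer $i$ with probability at least

$$\frac{\alpha-\delta_i/u}{h_i}\ge\frac\alpha{h_i}-\frac{\delta_i}{\alpha u}.$$

This is also true, trivially, when the numerator is negative. Since $\sum_{i\in I}\pi(i)h_i\le1$ and $\pi(I^c)\le u$, two applications of Cauchy–Schwarz give

$$\sum_{i\in I}\frac{\nu(i)}{h_i}\ge\Big(\sum_{i\in I}\sqrt{\nu(i)\pi(i)}\Big)^2\ge(b-\sqrt u)_+^2\ge b^2-2\sqrt u.$$

Averaging gives

$$\mathrm{miss}(\xi+\Delta)\ge\alpha\,\mathbb E\,b_q^2-2\alpha\sqrt u-\frac{\delta}{\alpha u}.$$

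If $0<\delta\le\alpha^2$, take $u=(\delta/\alpha^2)^{2/3}$. If $\delta=0$, let $u\to0$. If $\delta>\alpha^2$, the claimed bound is negative.

**Upper bounds.** If $\mathbb E_\pi w\le1$, the edited oracle misses $i$ with probability at most $\alpha/((1-\alpha)w_i+\alpha)$. Take $w=\nu/\pi$, reading zero and infinite values as limits. The miss probability is then at most

$$\sum_i\frac{\alpha\,\nu(i)\pi(i)}{(1-\alpha)\nu(i)+\alpha\pi(i)}\le\frac b2\sqrt{\frac\alpha{1-\alpha}}.$$

For the special form of $\nu$, take $w=1$ on the support of $\pi$ and let $w\to\infty$ elsewhere. Answers in that support have total mass $b^2$ and are missed with probability at most $\alpha$. The miss probability of the other answers tends to zero. ∎

## B Proof of Theorem 2

Fix a trigger $q$. Let $\mathcal E_q$ be its excess loss, and write $\sigma=\sigma_q$, $W=(\theta,\omega)$ and $\mathcal I_q=I(\sigma;W)$.

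The only part of $\omega$ that depends on the table is a list of at most $m$ tokens. Hence $\mathcal I_q\le I(\sigma_q;\theta)+M\log N$. The permutations are independent, so $\sum_qI(\sigma_q;\theta)\le H(\theta)\le B$. Therefore

$$\frac1Q\sum_q\mathcal I_q\le\frac BQ+M\log N.\tag{4}$$

Set $n=\lceil R^2\rceil+2$. Draw ranks $r_1,\dots,r_n$ independently from $\mu$, and independently of everything else. Put

$$v_k=\sigma(r_k),\qquad S_k=s_{r_k},\qquad A_{kl}=\big[a_\theta(z(\omega,v_k))\big]_{v_l}.$$

The $n\times n$ matrix $A$ is a function of $(W,v)$.

### B.1 Eliminating the feed-forward block

Let $\ell_{kl}$ be the loss of the model when the answer is $v_k$ and the label is $v_l$. Additivity gives

$$\ell_{kl}=Z_k-f_{v_l}-A_{kl},$$

where $Z_k$ is a log-normalizer. Define $e_{kk}=\ell_{kk}\ge0$, and $e_{kl}=\ell_{kl}-S_l$ for $k\ne l$.

The model's cross-entropy is $(1-\alpha)\mathbb E\ell_{11}+\alpha\mathbb E\ell_{12}$. The oracle's is at most $\log2+\alpha\mathbb ES_2$. Thus

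$$\mathcal E_q\ge(1-\alpha)\,\mathbb Ee_{11}+\alpha\,\mathbb Ee_{12}-\log2.$$

The predicted probabilities sum to one, so $\mathbb E\exp(-e_{12})=1$. Since $x_+\le e^{x-1}$, it follows that $\mathbb E(e_{12})_-\le1/e$.

Let $J_{kk}=(1-\alpha)/n$, and $J_{kl}=\alpha/(n(n-1))$ for $k\ne l$. For an $n\times n$ matrix $X$, define

$$\Phi(X)=\frac1n\sum_k\rho(X_{kk})+\sum_{k\ne l}J_{kl}\Big(X_{kl}+\frac2{\alpha^2}(X_{kl})_-\Big),$$

$$\Psi(X)=\inf_{u,u'\in\mathbb R^n}\Phi\big((X_{kl}+u_k+u'_l)_{kl}\big).$$

Both functions are nonnegative. The matrix $(e_{kl})$ is obtained from $\mathrm{diag}(S)-A$ by the shifts $u_k=Z_k$ and $u'_l=-f_{v_l}-S_l$. The extra negative-part terms in $\Phi$ have total expectation at most $2/(e\alpha)\le1/\alpha$. Hence

$$\mathcal E_q\ge\mathbb E\,\Psi(\mathrm{diag}(S)-A)-\frac1\alpha-\log2.\tag{5}$$

The function $f$ no longer appears. Moreover, changing one $S_k$ changes $\Psi(\mathrm{diag}(S)-A)$ by at most $R/n$, however large $A$ is.

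### B.2 Resampling the ranks beyond $K$

Let $h_k=r_k$ if $r_k\le K$, and $h_k=*$ otherwise. Given $h$, draw $r'$ from the conditional law of $r$, independently of everything else. Put $S'_k=s_{r'_k}$. Conditionally on $h$, this law is a product measure. Lemma F.2 and Jensen's inequality give

$$\mathbb E\,\Psi(\mathrm{diag}(S)-A)\ge\mathbb E\,\Psi(\mathrm{diag}(S')-A)-R\sqrt{\frac{I(r;W,v\mid h)}{2n}}.\tag{6}$$

Let $W_k=(W,v_{-k},r_{-k})$, where $-k$ omits coordinate $k$. The pair $(\sigma,W_k)$ is independent of $r_k$. By the chain rule,

$$I(r;W,v\mid h)\le\sum_kI(r_k;W,v,r_{-k}\mid h_k)=\sum_kI(r_k;v_k\mid W_k,h_k).$$

Only the event $h_k=*$ contributes to the $k$-th term. On that event, bound the mutual information by the average divergence of the law of $v_k$, given $(r_k,W_k)$, from the uniform law. With Lemma F.1, this yields

$$I(r_k;v_k\mid W_k,h_k)\le\sum_{r>K}\mu_r\,I(\sigma(r);W_k)\le2\mu_{K+1}\,I(\sigma;W_k).$$

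The ranks $r_{-k}$ are independent of $(\sigma,W)$, and $v_{-k}$ has entropy at most $n\log N$. So $I(\sigma;W_k)\le\mathcal I_q+n\log N$, and the last term of (6) is at most

$$R\sqrt{\mu_{K+1}(\mathcal I_q+n\log N)}.\tag{7}$$

### B.3 The decoy

Condition on $(W,v,h)$, which fixes $A$. Let $\mathcal T=\{k:h_k=*\}$, $t=|\mathcal T|$ and $\bar\mu=\sum_{r>K}\mu_r$. The ranks $r'_k$ for $k\in\mathcal T$ are i.i.d. We claim that, conditionally,

$$\mathbb E\,\Psi(\mathrm{diag}(S')-A)\ge\frac tn\cdot\frac{D(K)}{\bar\mu}-\frac Rn\Big(2+\frac{\sqrt n}2\Big).\tag{8}$$

For $t\le1$ this follows from $\Psi\ge0$ and $D(K)\le\bar\mu R$. Assume $t\ge2$.

Put $g=\max(2,\lceil\alpha t\rceil)\le t$. Let $G$ contain the $g$ indices in $\mathcal T$ with the largest $S'_k$, breaking ties at random. Then $G$ is a uniform $g$-subset of $\mathcal T$. With $U=G\cup\mathcal T^c$, define

$$\widetilde J_{kl}=J_{kl}\,\frac{\mathbb 1\{k,l\in U\}}{\Pr(k,l\in U)}\qquad(k\ne l).$$

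Each denominator is at least $g(g-1)/(t(t-1))\ge\alpha^2/2$. Direct summation gives $\sum_{l\ne k}\widetilde J_{kl}=w_k/n$, where

$$w_k=\begin{cases}\alpha,&k\notin\mathcal T,\\ \alpha t/g,&k\in G,\\ 0,&k\in\mathcal T\setminus G.\end{cases}$$

Set $\widetilde J_{kk}=(1-w_k)/n$ and $Y=J-\widetilde J$. The symmetric matrix $Y$ has three properties.

1. Its row and column sums vanish.
2. Its expectation is zero. This holds off the diagonal by construction, and then on the diagonal by property 1.
3. Every matrix $X$ satisfies $\langle Y,X\rangle\le\Phi(X)$. On the diagonal, $Y_{kk}=(w_k-\alpha)/n$ with $w_k\in[0,1]$. Off the diagonal, $0\le\widetilde J_{kl}\le2J_{kl}/\alpha^2$.

Properties 1 and 3 imply $\Psi(X)\ge\langle Y,X\rangle$, and property 2 gives $\mathbb E\langle Y,A\rangle=0$. Put $\bar S_k=S'_k-s_1\in[0,R]$. Since $\sum_{k\in\mathcal T}(w_k-\alpha)=0$,

$$\mathbb E\,\Psi(\mathrm{diag}(S')-A)\ge\frac1n\,\mathbb E\sum_{k\in\mathcal T}(w_k-\alpha)\bar S_k.\tag{9}$$

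Let $L$ attain $D(K)$. Its subgradient condition provides numbers $\chi(r)\in[0,1]$, equal to $1$ when $s_r>L$ and to $0$ when $s_r<L$, such that $\sum_{r>K}\mu_r(\chi(r)-\alpha)=0$. Consequently,

$$D(K)=\sum_{r>K}\mu_r(\chi(r)-\alpha)(s_r-s_1).$$

We have $g-\alpha t\le2$, and $G$ selects the largest values. Therefore

$$\sum_{k\in\mathcal T}w_k\bar S_k\ \ge\ \sum_{k\in G}\bar S_k-2R\ \ge\ \sum_{k\in\mathcal T}\chi(r'_k)\bar S_k-R\Big(\sum_{k\in\mathcal T}\chi(r'_k)-g\Big)_+-2R.$$

The sum inside the positive part has mean $\alpha t\le g$ and variance at most $t/4$. The expected positive part is thus at most $\sqrt n/2$. Substituting in (9) proves (8).

### B.4 Completing the proof

We have $\mathbb E\,t/n=\bar\mu$. Since $n\ge\max(2,R^2)$, the error term in (8) is at most $2R/\sqrt n\le2$. Combining (5)–(8) gives

$$\mathcal E_q\ge D(K)-2-\log2-\frac1\alpha-R\sqrt{\mu_{K+1}(\mathcal I_q+n\log N)}.$$

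Average over $q$, using (4), concavity of the square root and $n\le R^2+3$. ∎

## C Proof of Theorem 3

Let $L\in[s_1,s_N]$ attain $D(K)$. Define the positive gain $G_q(j)$ to be $s_r$ if $j=\sigma_q(r)$ with $r\le K$, and $L$ otherwise. Use the head of Lemma F.3 with these gains and $\zeta=1/(1-\gamma)$. Choose $W_F$ to produce the logits

$$f_j=\log\pi_q(j)-\frac{\gamma\,G_q(j)\pi_q(j)}{1-\gamma}.$$

By that lemma, as $\Gamma,\Lambda\to\infty$ the total logits converge uniformly to

$$\xi^\circ_j+\frac{G_q(j)(c_j-\bar c_j)}{1-\gamma},\qquad\text{where }\ \xi^\circ_j=\log\pi_q(j)+G_q(j)\mathbb 1\{j=\bar y\}.$$

The term involving $c-\bar c$ changes the expected loss by at most $2s_N\eta/(1-\gamma)$.

It remains to evaluate $\xi^\circ$. Write $s=-\log\pi_q(\bar y)$ and $G=G_q(\bar y)$. The normalizer is

$$1-\pi_q(\bar y)+e^{G-s}\le2e^{(G-s)_+}.$$

The label $\bar y$ therefore costs at most $(s-G)_++\log2$. Any label $j$ costs at most $-\log\pi_q(j)+(G-s)_++\log2$. Use the first bound when the label is copied and the second when it is a generic draw. The cross-entropy is then at most $\alpha H(\mu)+D(K)+\log2$.

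The oracle loss is at least $\alpha H(\mu)$ by concavity of entropy. Finite $\Gamma,\Lambda$, chosen independently of the table, add less than $1-\log2$. This proves the first claim.

For the second claim, use $G_q(j)=\log(1+\kappa/\pi_q(j))\le s_N+\log(1/\alpha)$. Then $\xi^\circ$ is the oracle logit (1). Only the term involving $c-\bar c$ and an arbitrarily small approximation error remain. ∎

## D Proof of Theorem 4

**Evaluating $D$.** Here $s_r=\log r+\log H_N$ and $R=\log N$. Absorb $\log H_N$ into $L$, so that it suffices to consider $L\in[0,\log N]$.

On $[1,N]$, the derivative of $x\mapsto\rho(\log x-L)/x$ is bounded in absolute value by $(1+\log N)/x^2$. Replacing the sum by an integral therefore gives, for integers $1\le K\le N$,

$$D(K)=\frac1{H_N}\min_L\int_{\log K}^{\log N}\rho(s-L)\,ds+O(1)=\frac{\alpha(1-\alpha)\log^2(N/K)}{2H_N}+O(1)=F(K)+O(1).$$

Also $D(0)\le D(1)+\mu_1R=F(1)+O(1)$. Since $F$ is $1$-Lipschitz in $\log P$, multiplying $P$ by a polylogarithmic factor changes it by $O(\log\log N)$.

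**Part (a).** For the lower bound, take $K=\lceil P\log^CN\rceil$ with $C$ a large constant. If $K<N$, then $\mu_{K+1}\le1/K$ makes the last term of Theorem 2 at most $1$. If $K\ge N$, then $F(P)=O(\log\log N)$, and $\mathcal E\ge0$ suffices. This argument applies to all $P\ge1$.

For the upper bound, apply Theorem 3 with $K=\lfloor P/\log N\rfloor$, noting that $s_N\eta=o(1)$.

**Part (b), lower bound.** Only the $4N\times4N$ block of $W_{QK}$ indexed by input embeddings matters. Factor it as $XY^\top$, where $X$ has at most $P$ orthonormal columns. The entries of $Y$ are at most $2N^{5/2}$ in absolute value.

Round both factors to multiples of $N^{-9}$. This changes the attention scores by $O(N^{-5})$ and the logits by $O(N^{-3})$. The rounded model has budget $O(NP\log N)$, so the lower bound of part (a) applies.

**Part (b), upper bound.** Use the construction of Appendix C with $K=\lfloor(P-1)/\log^5N\rfloor$, $\Lambda=N$ and $\Gamma=2\log(NT)$. The approximation error in Lemma F.3 is $o(1)$.

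The matrix $W_{QK}$ is a rank-one matrix plus the matrix $V_{qj}=\log(G_q(j)/L)$. If $K=0$ then $V=0$, and we are done. Otherwise each row of $V$ has at most $K$ nonzero entries, and hence norm $O(\sqrt K\log\log N)$.

The Johnson–Lindenstrauss lemma gives a linear map $\Pi$ into dimension $O(\epsilon^{-2}\log N)$ that preserves the inner products between any $2N$ given unit vectors up to error $\epsilon$. Apply it to the normalized rows of $V$ and the coordinate vectors. We obtain a matrix $V\Pi^\top\Pi$ within $1/\log N$ of $V$ in every entry, with rank

$$O\big(K\log^3N\,(\log\log N)^2\big)\le P-1$$

for large $N$. Replacing $V$ by this matrix changes each gain, and hence each logit, by $O(1)$. The entries of $W_{QK}$ and $W_V$ are at most $N^2$ in absolute value for large $N$. ∎

## E Proof of Theorem 5

Set $W_F=\sum_{q,j}\log\pi_q(j)\,W_U(j)W_E(q)^\top$. The query $x'_T$ then has coordinate $f_j=\log\pi_q(j)$ along $W_U(j)$. Our keys and values read only input-embedding coordinates, which FF leaves unchanged.

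Fix $\lambda>0$. The first head is that of Lemma F.3, with all gains equal to $1$ and $\zeta=(\lambda^{-1}+\log\kappa)/(1-\gamma)$. The second head has $\zeta=-\lambda^{-1}/(1-\gamma)$ and

$$W_{QK}^{(2)}=W_{QK}^{(1)}+\lambda\sum_jW_U(j)W_E(j)^\top.$$

Its scores are those of Lemma F.3 with gains $e^{\lambda f_j}$. Neither head's weights depend on the table.

Let $\Gamma,\Lambda\to\infty$ and then $\lambda\to0$. Uniformly over tables and sequences, the heads together contribute

$$\frac{c_j}{1-\gamma}\Big(\log\kappa+\frac{1-e^{\lambda f_j}}\lambda\Big)\longrightarrow\frac{G_jc_j}{1-\gamma},\qquad G_j=\log\kappa-f_j.$$

The oracle logit (1) equals $f_j+\mathbb 1\{j=\bar y\}\big(G_j+\log(1+\pi_q(j)/\kappa)\big)$. The limiting logits therefore differ from it in sup norm by at most

$$\frac{(s_N+|\log\kappa|)\,\|c-\bar c\|_\infty+\max_r\mu_r(s_r+|\log\kappa|)}{1-\gamma}+\frac{\mu_1}\kappa.$$

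Under Assumption Z, this has expectation $O(\eta\log N+\log\log N/\log N)=o(1)$. Choose finite $\lambda,\Gamma,\Lambda$ with approximation error at most $1/N$, and apply the Lipschitz property. ∎

## F Useful Lemmas

We use the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}\,g\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_{\mathbb P_0}e^g$.

**Lemma F.1 (Carlen, Lieb and Loss, 2006).** *If $\sigma$ is a uniform permutation of $[N]$ and $W$ is any random variable, then $\sum_rI(\sigma(r);W)\le2I(\sigma;W)$.*

*Proof.* Their permanent inequality states that nonnegative functions $g_r$ on $[N]$ satisfy

$$\mathbb E\prod_rg_r(\sigma(r))\le\prod_r\Big(\frac1N\sum_jg_r(j)^2\Big)^{1/2}.$$

Let $\mathbb P$ be the conditional law of $\sigma$ given a value of $W$, with marginals $\mathbb P_r$. Taking $g_r=\sqrt{N\mathbb P_r}$ makes the right side equal to one. Donsker–Varadhan then gives $\frac12\sum_r\mathrm{KL}(\mathbb P_r\|\mathrm{Unif})\le\mathrm{KL}(\mathbb P\|\mathrm{Unif})$. Average over $W$. ∎

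**Lemma F.2.** *Let $\mathbb P_0$ be a product measure on $n$ coordinates. Suppose that changing one coordinate changes $g$ by at most $R/n$. Then every law $\mathbb P$ satisfies*

$$\mathbb E_{\mathbb P_0}g-\mathbb E_{\mathbb P}\,g\le R\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P_0)/(2n)}.$$

*Proof.* This is the change-of-measure argument of Russo and Zou (2016) and Xu and Raginsky (2017). The bounded-differences estimate (McDiarmid, 1989) gives $\log\mathbb E_{\mathbb P_0}e^{\lambda(\mathbb E_{\mathbb P_0}g-g)}\le\lambda^2R^2/(8n)$. Apply Donsker–Varadhan and optimize over $\lambda>0$. ∎

**Lemma F.3 (A head with prescribed gains).** *Let $0<G_q(j)\le\bar G$, $\zeta\in\mathbb R$ and $\Gamma,\Lambda>0$. For triggers $q,q'$ and ordinary tokens $j$, set*

$$W_E(q)^\top W_{QK}W_E(j)=\log\frac{G_q(j)}\Lambda-\Gamma,\qquad W_E(q)^\top W_{QK}\widetilde W_E(q')=\Gamma,$$

*with all other entries zero. Let $W_V=\zeta\Lambda\sum_jW_U(j)W_E(j)^\top$. Let $m_j$ count the blanks holding $j$, and put $c_j=m_j/(m+1)$. Then the head's logit for $j$ differs from $\zeta G_q(j)c_j$ by at most*

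$$|\zeta|\Big(\bar GTe^{-\Gamma}+\frac{\bar G^2(1+Te^{-\Gamma})}\Lambda\Big).$$

*Moreover, $\bar c=(1-\gamma)\delta_{\bar y}+\gamma\pi_q$ satisfies $\mathbb E\|c-\bar c\|_\infty\le\eta$.*

*Proof.* The $m+1$ trigger positions have score zero and value zero. A blank holding $j$ has score $\log(G_q(j)/\Lambda)$. The $m'_j$ other positions holding $j$ have a score lower by $\Gamma$. The logit is therefore exactly

$$\frac{\zeta\,G_q(j)\,(m_j+e^{-\Gamma}m'_j)}{m+1+\Lambda^{-1}\sum_iG_q(i)(m_i+e^{-\Gamma}m'_i)}.$$

The first claim follows from $\sum_im_i=m$ and $\sum_im'_i\le T$.

Given $m$, $q$, $\bar y$ and the table, the blanks are i.i.d. with law $\bar c$. Hence, conditionally,

$$\mathbb E\|c-\bar c\|_2^2=\frac{m(1-\|\bar c\|_2^2)+\|\bar c\|_2^2}{(m+1)^2}\le\frac1{m+1}.$$

Jensen's inequality and averaging over $m$ give the second claim. ∎
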